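# Moment Propagation for High-Dimensional Missing Data: Asymptotic Exactness under Rotation-Invariant Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment propagation approximates marginal posterior distributions by passing conditional moments between parameter blocks, but its asymptotic theory keeps the number of parameters fixed. We study the zero-mean multivariate normal model when the number of variables is proportional to the sample size and entries are missing independently with a fixed probability. The prior on the covariance matrix is rotation invariant, satisfies moment bounds, and has a limiting spectrum bounded away from zero and infinity. We give a moment propagation algorithm that uses one singular value decomposition per sweep. For every missing fraction and aspect ratio, its Gaussian approximations to the marginal posteriors of the missing entries are asymptotically exact in average Kullback–Leibler divergence. The limit is taken first in the dimension, then in a bandwidth, and then in the number of sweeps, where convergence is geometric. When the ratio of variables to observations tends to a limit below one, the algorithm also recovers the posterior mean of the covariance matrix. The same analysis gives the Bayes-optimal error for completing a rotation-invariant matrix of any rank, with bounded spectrum, from entries observed in Gaussian noise.

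## 1 Introduction

Bayesian analysis treats missing values as unknowns, so that uncertainty about them and about the model parameters is assessed together. The standard model for continuous data is the multivariate normal, and the standard computational tool is data augmentation (Tanner and Wong, 1987). Each Gibbs sweep redraws every missing value and the whole covariance matrix, which makes deterministic approximations attractive for large problems.

Moment propagation (MP), introduced by Ormerod et al. (2022), is one such approximation. It replaces the draws of a Gibbs sampler by conditional moments. Ormerod et al. prove that it gives asymptotically correct variances for two blocks of fixed dimension, and leave its accuracy with many blocks open. Their main many-block example is the normal model with missing data, which they simulate with $n$ between $3p$ and $10p$ and up to 30% of entries missing. In that regime the number of covariance parameters is comparable to the number of observed entries, and Bernstein–von Mises arguments do not apply.

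Existing theory does not identify the posterior in this regime. Lounici (2014) and Cai and Zhang (2016) give rates for covariance estimation from incomplete data, up to constants or logarithmic factors. Jurczak and Rohde (2017) describe the spectrum of the pairwise sample covariance matrix. Recent high-dimensional results on posterior approximation concern regression and other latent variable models (Goplerud et al., 2023; Zhong et al., 2025; Sáenz and Sur, 2026).

The closest work is on matrix sensing. Maillard et al. (2024) derived the Bayes-optimal error and a message passing algorithm for a rotation-invariant matrix of rank proportional to its dimension. Xu et al. (2025) proved formulae of this kind for measurements that are Gaussian or satisfy a uniform central limit condition. Observations of single entries do not satisfy that condition. The available analyses of message passing with matrix denoisers likewise require Gaussian or rotation-invariant measurement operators (Fletcher et al., 2018; Berthier et al., 2020).

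Here we determine the marginal posteriors of the missing entries and show that propagating two moments suffices to compute them. The algorithm, which we call spectral moment propagation (SMP), is assembled from known parts. Its updates are those of expectation propagation with scalar variances (Minka, 2001; Ma and Ping, 2017; Rangan et al., 2019), a form applied to matrix completion by Xue et al. (2019). Its conditional moments are the shrinkage rules of Troiani et al. (2022) and Ledoit and Péché (2011). What is new is the proof of exactness.

We make four contributions, under the assumptions stated in Section 2.

1. We show that the scalar equation governing the algorithm has exactly one solution, at every missing fraction.
2. We find the limit of the iterates when single entries are observed and the same missingness pattern is reused in every sweep. The diagram expansion used for this is in the spirit of Bayati et al. (2015) and Jones and Pesenti (2025).
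3. We prove that the marginal posteriors of the missing entries are, on average, asymptotically the Gaussians that SMP returns. This step adapts the area theorem of coding theory (Méasson et al., 2008; see also Reeves and Pfister, 2019).
4. When $p/n$ tends to a limit below one, we identify the posterior mean of the covariance matrix and the total posterior variance of its entries.

Section 2 sets up the model. Section 3 presents the algorithm and the main theorems. Section 4 gives examples, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 The normal model with missing data

Let $X$ be an $n\times p$ data matrix and let $N=np$. Let $B_{ij}$ indicate that $X_{ij}$ is observed, let $\mathcal M$ be the set of missing positions, and let $\mathcal D=(B,B\odot X)$. We write
$$\langle A,A'\rangle=N^{-1}\operatorname{tr}(A^TA'),\qquad \|A\|^2=\langle A,A\rangle,\qquad \tau(K)=p^{-1}\operatorname{tr}K .$$
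Throughout, $Z$ is a matrix of independent standard normal entries, independent of everything else.

Suppose $p\le n$ and $Y=\sqrt n\sum_{i=1}^p s_i\,l_ir_i^T$ is a singular value decomposition. For odd $f$ and even $\chi$, put
$$f[Y]=\sqrt n\sum_i f(s_i)\,l_ir_i^T,\qquad \chi\{Y\}=\sum_i\chi(s_i)\,r_ir_i^T,\qquad \rho_Y=\frac1{2p}\sum_i(\delta_{s_i}+\delta_{-s_i}).$$

We call $X$ *regular* if three conditions hold:

- its law is invariant under left and right multiplication by orthogonal matrices;
- $\sup_n n^{-2}\,\mathbb E\|X\|_{\rm op}^4<\infty$;
- $\rho_X$ converges weakly in probability to a nonrandom, compactly supported law $\rho_0$.

We then write $m=\int s^2d\rho_0$. Our assumptions are as follows.

**(A1)** $p\le n$ and $p/n\to\gamma\in(0,1]$. The $B_{ij}$ are independent Bernoulli$(\alpha)$ variables, independent of the data and parameters, with $\alpha\in(0,1)$ fixed. We put $\kappa=(1-\alpha)/\alpha$.

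**(A2)** Given $\Sigma$, the rows of $X$ are independent $N(0,\Sigma)$. The prior on $\Sigma$ is invariant under orthogonal conjugation, and $\sup_n\mathbb E(\|\Sigma\|_{\rm op}^4+\|\Sigma^{-1}\|_{\rm op})<\infty$. The empirical eigenvalue law of $\Sigma$ converges in probability to a nonrandom law $H$ supported in $[a,b]\subset(0,\infty)$.

**(A3)** $X=X_0+\sqrt a\,Z_0$, where $a>0$, $X_0$ is regular, and $Z_0$ is an independent standard Gaussian matrix.

We say that $X$ is *admissible* if $X$ or $X^T$ satisfies (A2), or if $X$ satisfies (A3). The transposed case covers data with more variables than observations. Admissible matrices are regular (Silverstein, 1995; Dozier and Silverstein, 2007).

### 2.1 Conditional moments under Gaussian noise

SMP converts missingness into additive noise, so we first consider $Y_t=X+\sqrt t\,Z$. For regular $X$, the law $\rho_{Y_t}$ converges to a compactly supported law $\rho_t$ that depends only on $(\rho_0,\gamma,t)$ (Dozier and Silverstein, 2007).

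Let $\mathcal H\rho(s)=\mathrm{p.v.}\int\rho(y)(s-y)^{-1}dy$, and define
$$\varphi_t(s)=\frac{1-\gamma}{s}+2\gamma\,\mathcal H\rho_t(s),\qquad I(\rho)=(1-\gamma)^2\!\int\frac{\rho(s)}{s^2}\,ds+\frac{4\pi^2\gamma^2}{3}\!\int\rho(s)^3ds. \tag{1}$$
Terms with the factor $1-\gamma$ are omitted when $\gamma=1$. Put $J(t)=I(\rho_t)$, and let $J_n(t)$ be the trace of the Fisher information of $Y_t$, divided by $N$.

**Theorem 1.** *Let $X$ be regular, with dimensions as in (A1), and let $t>0$.*

*(a) The law $\rho_t$ has a bounded density, which vanishes near $0$ if $\gamma<1$. Moreover*
$$\mathbb E\big\|\mathbb E(X|Y_t)-Y_t+t\varphi_t[Y_t]\big\|^2\to0$$
*in the sense that $\varphi_t$ may be replaced by any Lipschitz $L^2(\rho_t)$-approximant with an error tending to the approximation error, and $J_n(t)\to\int\varphi_t^2d\rho_t=J(t)$.*

*(b) $J$ is continuous and nonincreasing, and $tJ(t)$ is nondecreasing and at most $1$.*

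*(c) If $X$ is admissible, then $(a+t)J(t)$ is nondecreasing and $(m+t)^{-1}\le J(t)\le(a+t)^{-1}$.*

The shrinkage formula in (a) is that of Troiani et al. (2022); we include a short proof. By (c), $tJ(t)$ increases strictly from $0$ to $1$. Hence
$$t_*J(t_*)=1-\alpha,\qquad v_*=t_*/\kappa \tag{2}$$
define continuous functions $t_*(\alpha)$ and $v_*(\alpha)$. Note that $v_*=1/J(t_*)-t_*\in[a,m]$.

## 3 Spectral moment propagation

### 3.1 The basic update

The following reasoning motivates the algorithm. Suppose that $F$ predicts $X$ with error variance $v$, and that $F_{ij}$ makes no use of $B_{ij}$. Then $Y=F+\alpha^{-1}B\odot(X-F)$ is computable from $\mathcal D$, and equals $X$ plus centred noise of variance $t=\kappa v$.

If this noise were Gaussian, $X$ would have conditional mean $Y-t\varphi_t[Y]$ and average conditional variance $t-t^2J(t)$. Dividing the Gaussian with these moments by the incoming Gaussian $N(Y,t)$ leaves mean $Y-\varphi_t[Y]/J(t)$ and variance $1/J(t)-t$. This suggests the recursion
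$$v_0=m,\qquad v_{k+1}=1/J(\kappa v_k)-\kappa v_k. \tag{3}$$

All the ingredients can be estimated from $Y$. Define
$$D(f,\rho)=(1-\gamma)\int\frac{f(s)}s\,d\rho(s)+\gamma\iint\frac{f(s)-f(y)}{s-y}\,d\rho(s)\,d\rho(y).$$
Fix a bandwidth $\eta>0$, use $p/n$ in place of $\gamma$, and start from $F^0=0$. Sweep $k$ of SMP has three steps.

1. Set $Y^k=F^k+\alpha^{-1}B\odot(X-F^k)$ and $\widehat v_k=\alpha^{-1}\|B\odot(X-F^k)\|^2$.
2. With $\widehat g(z)=\int(z-y)^{-1}d\rho_{Y^k}(y)$, set
$$\widehat\varphi(s)=\operatorname{Re}\Big[\frac{1-\gamma}{s+i\eta}+2\gamma\,\widehat g(s+i\eta)\Big].$$
3. Set $F^{k+1}=Y^k-\widehat\varphi[Y^k]/D(\widehat\varphi,\rho_{Y^k})$, or $F^{k+1}=0$ if the denominator is not positive.

The approximation to the posterior of a missing entry is $q^k_{ij}=N(F^k_{ij},\widehat v_k)$. A sweep costs $O(np^2)$ operations and does not use the prior.

### 3.2 Marginal posteriors of the missing entries

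Write $p_{ij}$ for the exact posterior density of $X_{ij}$, and $\operatorname{ave}$ for the average over $(i,j)\in\mathcal M$.

**Theorem 2.** *Assume (A1) and let $X$ be admissible.*

*(a) In probability,*
$$\operatorname{ave}\,\mathrm{KL}\big[p_{ij},\,N(\mathbb E(X_{ij}|\mathcal D),v_*)\big]\to0,\qquad \operatorname{ave}\,|\mathbb V(X_{ij}|\mathcal D)-v_*|\to0 .$$

*(b) For each $k$ and all sufficiently small $\eta$, there is a constant $v_k^\eta$ such that, in probability,*
$$\widehat v_k\to v_k^\eta,\qquad \operatorname{ave}\,(X_{ij}-F^k_{ij})^2\to v_k^\eta,\qquad \operatorname{ave}\,\mathrm{KL}[p_{ij},q^k_{ij}]\to\tfrac12\log(v_k^\eta/v_*).$$
*Moreover $v_k^\eta\to v_k$ as $\eta\to0$, and*
$$0\le v_k-v_*\le(m-a)(1-a/m)^k .$$

*(c) The expected log marginal likelihood satisfies*
$$N^{-1}\,\mathbb E\log p(X_{\rm obs}|B)\to-\tfrac12\int_0^\alpha\log\{2\pi e\,v_*(\alpha')\}\,d\alpha'.$$

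Thus no imputation method has asymptotic mean squared error below $v_*$, and SMP approaches this value. The rate of convergence in (b) depends on neither the missing fraction nor the aspect ratio.

### 3.3 Posterior moments of the covariance matrix

For $\gamma<1$, let
$$c_t(s)=\Big[\Big(\frac{1-\gamma}s+\gamma\mathcal H\rho_t(s)\Big)^2+\pi^2\gamma^2\rho_t(s)^2\Big]^{-1}.$$
This is the Ledoit–Péché shrinkage function. We apply its empirical version to $Y^k$ and subtract the noise variance:
$$\widehat\Sigma_k=\widehat\chi\{Y^k\},\qquad \widehat\chi(s)=\min\Big(b,\ \Big|\frac{1-\gamma}{s+i\eta}+\gamma\,\widehat g(s+i\eta)\Big|^{-2}-\kappa\widehat v_k\Big).$$
Here $b$ is any upper bound for the support of $H$.

**Theorem 3.** *Assume (A1) and (A2) with $\gamma<1$. For every $\epsilon>0$,*
$$\lim_{k\to\infty}\limsup_{\eta\to0}\limsup_{n\to\infty}\ \mathbb P\Big(p^{-1}\big\|\widehat\Sigma_k-\mathbb E(\Sigma|\mathcal D)\big\|_F^2>\epsilon\Big)=0 .$$
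*Moreover, in probability,*
$$p^{-1}\sum_{j,l}\mathbb V(\Sigma_{jl}|\mathcal D)\to\int x^2dH-\int(c_{t_*}-t_*)^2\,d\rho_{t_*}.$$

The average squared error per entry is therefore negligible on the scale $1/p$ of the posterior variances.

## 4 Examples

### 4.1 The inverse-Wishart prior

Let $\Sigma\sim\mathrm{IW}_p(\psi I_p,\nu)$, with $\nu/p\to\omega>1$ and $\psi/\nu\to\sigma^2>0$. By the Marchenko–Pastur law and standard bounds on extreme Wishart eigenvalues, (A2) holds with
$$a=\frac{\sigma^2}{(1+\omega^{-1/2})^2},\qquad b=\frac{\sigma^2}{(1-\omega^{-1/2})^2},\qquad m=\frac{\sigma^2\omega}{\omega-1}.$$
The contraction factor in Theorem 2 is $1-a/m=2/(1+\sqrt\omega)$.

Ormerod et al. (2022) also include a mean $\mu|\Sigma\sim N(0,\Sigma/\lambda_0)$. For fixed $\lambda_0$, Theorem 2 continues to hold if the observed column means are subtracted before running SMP and added back afterwards. This is shown at the end of Section C.

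### 4.2 Noisy matrix completion

Under (A3), the observations are noisy entries of a rotation-invariant matrix $X_0$ of arbitrary rank. At a missing position, the noise is independent of $(X_0,\mathcal D)$. Theorem 2 therefore shows that the minimum mean squared error for the missing entries of $X_0$ tends to $v_*-a$. SMP comes arbitrarily close to this value in polynomial time, at every sampling rate.

### 4.3 Singular covariance matrices

If $\Sigma$ has rank about $rp$, so does $X$. Matrices of this rank have about $\Delta N$ degrees of freedom, where $\Delta=1-(1-r)(1-\gamma r)$. Any larger fraction of the entries suffices for recovery to arbitrarily small relative error.

**Result 1.** *Assume (A1) with $\gamma<1$. Let $X$ be regular, with $\rho_0(\{0\})=1-r$ and $0<r<1$, and suppose $\alpha>\Delta$. For each $k$ and all sufficiently small $\eta$, $\|X-F^k\|^2$ converges in probability to a constant $v_k^\eta$, and*
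$$\lim_{\eta\to0}v_k^\eta\le m\Big[\frac{(1-\alpha)\Delta}{\alpha(1-\Delta)}\Big]^k .$$

## 5 Conclusion

Under the rotation-invariant priors considered here, a matrix of means and one variance determine the marginal posteriors of the missing entries asymptotically, although the covariance parameters are as numerous as the observations up to a constant factor. The effect of the missing data is summarized by the single noise level $t_*$ in (2).

Several questions remain. Our results are asymptotic and averaged over entries, and we give neither finite-sample rates nor simulations. For the entries of $\Sigma$ we obtain posterior means and the total variance, but not the shape of the marginals. We make no claim about the mean-field algorithm of Ormerod et al. in this regime. Unequal missingness rates and priors without rotation invariance are also left open.

---

# Supplementary material

## A Spectral results

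A *test function* is an odd $C^1$ function with bounded derivative. We use three standard facts.

**(F1)** For Lipschitz $f$ and $\chi$, the maps $Y\mapsto f[Y]$ and $Y\mapsto\chi\{Y\}$ are Lipschitz in the normalized Frobenius norms, with constants free of the dimension. This follows by applying the functions to the symmetric dilation of $Y$. The ordered singular values are Lipschitz in the same sense.

**(F2)** For a test function $f$, the divergence of $Y\mapsto f[Y]$, divided by $N$, is $D(f,\rho_Y)+o(1)$ uniformly in $Y$ (Candès et al., 2013). Also, $D(f,\cdot)$ is bounded and weakly continuous. Gaussian integration by parts and the Gaussian Poincaré inequality therefore give
$$\langle Z,f[Y_t]\rangle\to\sqrt t\,D(f,\rho_t)\quad\text{in }L^1. \tag{4}$$

**(F3)** For a bounded, compactly supported density $\rho$ and Lipschitz $f$,
$$\iint\frac{f(s)-f(y)}{s-y}\,d\rho\,d\rho=2\int f\,\mathcal H\rho\,d\rho,\qquad \int(\mathcal H\rho)^2d\rho=\frac{\pi^2}3\int\rho^3$$
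(see Voiculescu, 1993). If $\rho$ is even and vanishes near $0$, taking $f(s)=1/s$ on its support gives $\int s^{-1}\mathcal H\rho\,d\rho=0$.

### A.1 Proof of Theorem 1

*Ordering.* Let $p_t$ be the density of $Y_t$. The function $t\log p_t(y)+\frac12\|y\|_F^2$ is convex and invariant under left and right rotations, and its gradient is $\mathbb E(X|Y_t=y)$. Its restriction to diagonal matrices is convex, symmetric, and even in each coordinate. Hence, if $Y_t$ has singular values $s_1<\dots<s_p$,
$$\mathbb E(X|Y_t)=\sqrt n\sum_id_i\,l_ir_i^T,\qquad 0\le d_1\le\dots\le d_p\le n^{-1/2}\,\mathbb E(\|X\|_{\rm op}|Y_t). \tag{5}$$

*Spreading.* Let $s_i(\lambda)$ be the ordered singular values of $(\lambda X+Z)/\sqrt n$. They are Lipschitz in $\lambda$. For each $\lambda$ they are almost surely simple and positive, with derivative $l_i^TXr_i/\sqrt n$. The expectation of this derivative is $\mathbb Ed_i$, evaluated at $t=\lambda^{-2}$.

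By (5), for $\lambda>\lambda'\ge0$, the quantity $\mathbb E[s_i(\lambda)-s_i(\lambda')]$ is nonnegative and nondecreasing in $i$. Let $Q_\lambda$ be the limiting quantile function of the $s_i(\lambda)$. Passing to the limit at continuity points shows that
$$Q_\lambda-Q_{\lambda'}\ \text{ is nonnegative and nondecreasing on }(0,1). \tag{6}$$

The Marchenko–Pastur singular value law, with quantile function $Q_0$, has a bounded density and is supported in $[1-\sqrt\gamma,\infty)$. By (6), the law with quantile function $Q_\lambda$ obeys the same two bounds. This proves the first claim of (a).

Changing variables in (1), with $\lambda=t^{-1/2}$, gives
$$tJ(t)=(1-\gamma)^2\int_0^1\frac{du}{Q_\lambda(u)^2}+\frac{\pi^2\gamma^2}3\int_0^1\frac{du}{Q_\lambda'(u)^2}. \tag{7}$$
By (6), both terms are nonincreasing in $\lambda$. So $tJ(t)$ is nondecreasing in $t$.

*The conditional mean.* By (F3), $D(f,\rho_t)=\int f\varphi_t\,d\rho_t$ and $\int\varphi_t^2d\rho_t=J(t)$. By (4), for every test function $f$,
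$$p^{-1}\sum_id_if(s_i)=\mathbb E\big(\langle X,f[Y_t]\rangle\,\big|\,Y_t\big)\to\int(s-t\varphi_t)f\,d\rho_t\quad\text{in }L^1 .$$

Uniformly bounded monotone functions form a compact subset of $L^2(0,1)$. So (5) shows that the random functions $u\mapsto d_{\lceil up\rceil}$ are tight in that space.

Let $Q$ be the quantile function of $|s|$ under $\rho_t$. It is strictly increasing, so the functions $f\circ Q$ are dense in $L^2(0,1)$. The only possible limit of $d_{\lceil up\rceil}$ is therefore $Q-t\varphi_t\circ Q$. The fourth moment bound upgrades this to convergence in mean square. Thus, for every odd Lipschitz $f$,
$$\mathbb E\big\|\mathbb E(X|Y_t)-Y_t+tf[Y_t]\big\|^2\to t^2\int(f-\varphi_t)^2d\rho_t ,$$
which is the precise form of the display in (a). Taking $f=0$ and using Tweedie's formula gives $J_n(t)\to J(t)$.

*Parts (b) and (c).* Stam's inequality and the Cramér–Rao inequality pass to the limit. They give
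$$1/J(t)-t\ \text{ is nondecreasing, with values in }[0,m]. \tag{8}$$
So $J$ is nonincreasing and $tJ(t)\le1$. Since $tJ(t)$ is also nondecreasing, $J$ is continuous. This proves (b).

Under (A3), applying (b) to $X_0$ at noise level $a+t$, together with (8), gives (c). Under (A2), clipping the eigenvalues of $\Sigma$ to $[a,b]$ leaves $\rho_0$, and hence $J$, unchanged. The clipped model satisfies (A3). ∎

### A.2 Continuity of the spectral functions

**Lemma 1.** *Let $g_t(z)=\int(z-y)^{-1}d\rho_t(y)$. If $t'\to t>0$ and $\eta\to0$, then $\rho_{t'}\to\rho_t$ and $g_{t'}(\cdot+i\eta)\to\mathcal H\rho_t-i\pi\rho_t$ in $L^3(\mathbb R)$. Boundary values, with $\eta=0$, are allowed.*

**Proof.** The densities are uniformly bounded and have uniformly bounded supports, which avoid a neighbourhood of $0$ when $\gamma<1$. They converge weakly by (F1). The first term of $I(\rho_{t'})$ therefore converges, and so does the second because $J$ is continuous.

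Weak convergence and convergence of norms imply strong convergence in $L^3$. The second claim follows because $\mathcal H$ is bounded on $L^3$ and $g_{t'}(\cdot+i\eta)$ is the Poisson smoothing of its boundary value. ∎

## B Limits of the iterates

Put $S_{ij}=B_{ij}/\alpha-1$, so that $Y^k=X+S\odot(X-F^k)$. The entries of $\widetilde S=S/\sqrt\kappa$ are independent and bounded, with mean zero and variance one. Let $G^{(1)}$ and $G^{(2)}$ be independent standard Gaussian matrices, independent of $S$.

### B.1 Patterns

A *pattern* $w$ consists of:

- a path on vertices $0,\dots,\ell$, with $\ell$ odd;
- a colour in $\{1,2\}$ for each edge;
- a set of non-crossing chords, each joining vertices of opposite parity.

Chords may share endpoints and may be parallel to edges. The pattern is *capped* if it contains the chord $\{0,\ell\}$.

A *labelling* assigns row indices to the even vertices and column indices to the odd vertices, so that each edge and chord is given a matrix position. Its weight is the product of the entries of $G^{(c)}$ on edges of colour $c$ and the entries of $\widetilde S$ on chords.

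Let $(U_w)_{ij}$ be $N^{-(\ell-1)/4}$ times the total weight of the injective labellings with $0\mapsto i$ and $\ell\mapsto j$. If $w$ is not capped and $\widehat w$ is $w$ with the cap added, then
$$\widetilde S\odot U_w=U_{\widehat w}. \tag{9}$$

A *letter* is either a capped pattern or a single edge without a chord. Cutting a pattern at the vertices that lie strictly inside no chord splits it into an odd number of letters $\beta_1,\dots,\beta_d$, each read from its row end. Every odd sequence of letters arises exactly once in this way. Define
$$\Pi_w=N^{-(d-1)/4}\,U_{\beta_1}U_{\beta_2}^TU_{\beta_3}\cdots U_{\beta_d}.$$
This is the sum that defines $U_w$, with injectivity required only within each letter.

**Lemma 2.**

*(a) $\langle\Pi_w,\Pi_{w'}\rangle$ converges in $L^2$ to a constant. The constant is unchanged if the matrices $U_\beta$ of the distinct capped letters are replaced by new independent standard Gaussian matrices $Z_\beta$.*

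*(b) $\langle U_w,U_{w'}\rangle\to\mathbb I(w=w')$ in $L^2$. Each $\Pi_w$ differs from a fixed finite linear combination of the $U_u$ by a matrix with $\mathbb E\|\cdot\|^2\to0$.*

**Proof.** Each inner product is a sum over labelled closed walks of some length $2L$, multiplied by $N^{-(L+1)/2}\asymp n^{-(L+1)}$. The weights have bounded moments.

A weight has nonzero expectation only if every Gaussian variable in it is repeated. The walk then visits at most $L+1$ indices. So only walks with exactly $L+1$ indices contribute to the limit. Such a walk traces a tree, and traverses every edge once in each direction with the same colour.

In the variance, a pair of walks contributes only if they share an index and every Gaussian variable in the pair is repeated. Together they then visit at most $2L+1$ indices, so the variance is $O(1/n)$.

Consider a contributing walk. Each occurrence $\beta$ of a letter is labelled injectively, so it traces a simple path $P_\beta$ in the tree. The position of each of its chords must also be used by a chord of another occurrence, because $\widetilde S$ is centred.

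Suppose $\beta$ is capped. Its cap is repeated in another occurrence $\beta'$, so $P_\beta\subset P_{\beta'}$. Since $\beta'$ has a chord, it is capped, and so $P_{\beta'}\subset P_{\beta''}$ for some $\beta''\ne\beta'$. Each edge is traversed only twice, which forces $\beta''=\beta$. Hence $P_\beta=P_{\beta'}$. Every chord of either occurrence must now be repeated in the other, so the two are copies of the same letter.

The remaining occurrences are single edges, and they pair with one another. The expected weight of the walk is $1$.

Let $x$ be an interior vertex of $P_\beta$, with neighbours $y$ and $z$ on that path. The walk's only arrival at $x$ from $y$ continues to $z$, and its only arrival from $z$ continues to $y$. The walk therefore reaches no other branch at $x$, and $x$ has degree two.

Contract each $P_\beta$ to one edge. If $\beta$ has length $\ell_\beta$, the interior vertices have $(1+o(1))N^{(\ell_\beta-1)/2}$ labellings, which cancels the normalization of the two copies. What remains is the sum over tree walks in which equal letters are paired. This is exactly the leading term for independent Gaussian matrices, which proves (a).

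For (b), a contracted tree with $x$ row vertices and $y$ column vertices contributes $\gamma^{(y-x)/2}$. It consists of the path between the two roots, which spells a pattern $u$, and side branches, each traced entirely by one half of the walk. The root path has equally many rows and columns, so the contribution factorizes over the two halves.

Let $A(w,u)$ be the total contribution of the half-walks for $w$ whose root path spells $u$. An injective half-walk has no side branches. Hence
$$\langle\Pi_w,\Pi_w\rangle\to\sum_uA(w,u)^2,\qquad\langle\Pi_w,U_u\rangle\to A(w,u),\qquad\langle U_u,U_{u'}\rangle\to\mathbb I(u=u').$$
Expanding the square gives $\mathbb E\|\Pi_w-\sum_uA(w,u)U_u\|^2\to0$. ∎

### B.2 Iterations with fixed functions

**Lemma 3.** *Assume (A1) and let $X$ be regular. Given test functions $f_k$, set*
$$F^0=0,\qquad Y^k=X+S\odot(X-F^k),\qquad F^{k+1}=f_k[Y^k].$$
*Put $V_0=m$, $t_k=\kappa V_k$ and $V_{k+1}=\lim\|X-f_k[Y_{t_k}]\|^2$. Suppose that $t_k>0$ and $D(f_k,\rho_{t_k})=0$ at each step. Then, in $L^1$,*
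$$\|X-F^k\|^2\to V_k,\qquad\langle X-F^k,\,S\odot(X-F^k)\rangle\to0,$$
*and $\rho_{Y^k}\to\rho_{t_k}$ in probability. Under (A2), $\tau(\Sigma\chi\{Y^k\})$ and $\tau(\Sigma\chi\{Y_{t_k}\})$ have the same $L^1$ limit for every bounded even Lipschitz $\chi$.*

**Proof.** Measure the distance between two sequences of matrices by $\limsup_n(\mathbb E\|A-A'\|^2)^{1/2}$. Call $A$ *expandable* if it is a limit, in this distance, of finite linear combinations of the $U_w$.

By Lemma 2(b), an expandable matrix has a coefficient sequence in $\ell^2$. Inner products of expandable matrices converge in $L^1$ to the inner products of their coefficient sequences. We show by induction that $X-F^k$ is expandable with no capped coefficients.

*The case $k=0$.* The singular vectors of $X$ may be taken Haar distributed and independent of its singular values. We can therefore couple $G^{(1)}$ to have the same ordered singular vectors. Odd polynomials in $Q_0$ are dense in $L^2(0,1)$, so $X$ is a limit of matrices $P=\pi[G^{(1)}]$ with $\pi$ an odd polynomial.

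Under (A2) we instead write $X=G^{(1)}\Sigma^{1/2}$. We couple $G^{(2)}$ so that its right singular vectors are the eigenvectors of $\Sigma$, and approximate $\Sigma^{1/2}$ and $\Sigma$ by polynomials in $G^{(2)T}G^{(2)}/n$.

In either case, the approximants $P$ of $X$ are combinations of the $\Pi_w$ without chords. So $X$ is expandable with no capped coefficients.

*The inductive step.* By (9), $S\odot(X-F^k)$ is expandable with only capped coefficients, and their squares sum to $t_k$. In particular, it is asymptotically orthogonal to $X-F^k$.

Approximate it within $\epsilon$ by a finite sum $\sum_\beta\theta_\beta U_\beta$ over capped letters, and approximate $X$ within $\epsilon$ by $P$. Put
$$\widetilde Y=P+\sum_\beta\theta_\beta U_\beta,\qquad \widetilde Y_g=P+\sum_\beta\theta_\beta Z_\beta .$$
Then $\widetilde Y$ is within $2\epsilon$ of $Y^k$, and $\widetilde Y_g$ is within $2\epsilon$ of a copy of $Y_{t_k}$ built from the same $X$.

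By Lemma 2(a), all moments of $\rho_{\widetilde Y}$ and $\rho_{\widetilde Y_g}$ converge to those of one compactly supported law $\widetilde\rho$. Integrals of continuous functions of polynomial growth therefore converge as well. Choose an odd polynomial $\pi$ within $\epsilon$ of $f_k$ on the support of $\widetilde\rho$. By (F1), $\pi[\widetilde Y]$ is within $O(\epsilon)$ of $F^{k+1}$, and $\pi[\widetilde Y_g]$ is within $O(\epsilon)$ of $f_k[Y_{t_k}]$.

Lemma 2(b) now shows that $F^{k+1}$ is expandable. By Lemma 2(a), $\|P-\pi[\widetilde Y]\|^2$ and $\|P-\pi[\widetilde Y_g]\|^2$ have the same limit. Letting $\epsilon\to0$ gives $\|X-F^{k+1}\|^2\to V_{k+1}$. The same approximation with even polynomials gives the claims about $\rho_{Y^k}$ and $\tau(\Sigma\chi\{Y^k\})$.

Finally, by Lemma 2(a), the coefficient of $\pi[\widetilde Y]$ on a capped letter $\beta$ is $\lim\mathbb E\langle\pi[\widetilde Y_g],Z_\beta\rangle$. By Bessel's inequality, these coefficients are within $\epsilon$ in $\ell^2$ of
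$$\lim\mathbb E\langle f_k[\widetilde Y_g],Z_\beta\rangle=\theta_\beta\,D(f_k,\widetilde\rho),$$
where the equality is Gaussian integration by parts. As $\epsilon\to0$, we have $D(f_k,\widetilde\rho)\to D(f_k,\rho_{t_k})=0$. So $F^{k+1}$ has no capped coefficients. ∎

### B.3 The SMP iteration

Let $\varphi_t^\eta$ be the function in step 2 of SMP, computed from $\rho_t$ and $\gamma$. The *reference iterates* $F^k_\circ$ and $Y^k_\circ$ are those of Lemma 3 with
$$f_k(s)=s-\varphi^\eta_{t_k}(s)/D(\varphi^\eta_{t_k},\rho_{t_k}).$$
They are functions of $\mathcal D$. Write $v_k^\eta$ for the corresponding $V_k$.

**Lemma 4.** *Assume (A1), let $X$ be regular, and suppose $v_0,\dots,v_k$ in (3) are positive. For small $\eta$, Lemma 3 applies to the reference iterates up to step $k$, and $\|F^k-F^k_\circ\|\to0$ in probability. Also $v_k^\eta\to v_k$ as $\eta\to0$.*

**Proof.** The identity function has $D=1$, so $D(f_k,\rho_{t_k})=0$. By (4),
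$$v_{k+1}^\eta=\frac{\int(\varphi_t^\eta)^2d\rho_t}{\big(\int\varphi_t^\eta\varphi_t\,d\rho_t\big)^2}-t,\qquad t=\kappa v_k^\eta .$$
Suppose $v_k^\eta\to v_k>0$. By Lemma 1 and Hölder's inequality, both integrals tend to $J(\kappa v_k)>0$. So the denominator is positive for small $\eta$, and $v^\eta_{k+1}\to v_{k+1}$.

Now fix $\eta$ and suppose $\|F^k-F^k_\circ\|\to0$ in probability. Then $\rho_{Y^k}\to\rho_{t_k}$. So $\widehat\varphi$ and its derivative converge uniformly to those of $\varphi^\eta_{t_k}$, and the denominators converge too. By (F1), $\|F^{k+1}-F_\circ^{k+1}\|\to0$. ∎

Since $B=\alpha(1+S)$ entrywise, Lemma 3 also gives, in $L^1$,
$$\alpha^{-1}\|B\odot(X-F_\circ^k)\|^2\to v_k^\eta,\qquad(1-\alpha)^{-1}\|(1-B)\odot(X-F_\circ^k)\|^2\to v_k^\eta. \tag{10}$$

## C Proof of Theorem 2

*The scalar recursion.* Let $T(t)=1/J(t)-t$. By (8), $T$ is nondecreasing, and $T(t_*)=v_*\le m$. So $v_k\ge v_*$ for all $k$.

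By Theorem 1(c), $(T(t)-a)/(a+t)$ is nonincreasing. For $t=\kappa v_k\ge t_*$, this gives
$$v_{k+1}-v_*\le(t-t_*)\frac{v_*-a}{a+t_*}\le(v_k-v_*)\Big(1-\frac a{v_*}\Big).$$
Since $a\le v_*\le m$, the geometric bound in (b) follows.

*Entropy under Gaussian noise.* Write $\operatorname{Ent}$ for differential entropy, and let $h_n(t)=\operatorname{Ent}(Y_t)/N$. De Bruijn's identity gives $h_n'=J_n/2$.

By convexity of Fisher information, $J_n$ is bounded by $\mathbb E\|\Sigma^{-1}\|_{\rm op}$ under (A2), and by $1/a$ under (A3). Also,
$$0\le h_n(t)-\tfrac12\log(2\pi et)\le\tfrac12\log(1+\mathbb E\|X\|^2/t).$$
Hence $h_n(t)$ converges for every $t\ge0$ to a limit $h(t)$. This limit satisfies $h'=J/2$, and $h(t)-\frac12\log(2\pi et)\to0$ as $t\to\infty$.

Put $\delta(t)=tJ(t)$. By Theorem 1(c), $1-\delta(t)=O(1/t)$. Integration by parts gives
$$\tfrac12\int_t^\infty\log(2\pi es)\,d\delta(s)=h(t)-\tfrac12\delta(t)\log(2\pi et).$$
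Substitute $\alpha'=1-\delta(s)$ and use $v_*=t_*\alpha/(1-\alpha)$. Writing $E(\alpha)=\frac12\log\{2\pi e\,v_*(\alpha)\}$, we obtain
$$\int_0^\alpha E(\alpha')\,d\alpha'=h(t_*)-C(t_*)=\min_{t>0}\{h(t)-C(t)\}, \tag{11}$$
where
$$2C(t)=(1-\alpha)\log(2\pi et)-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).$$
The minimum is attained at $t_*$ because $(h-C)'(t)=(\delta(t)-1+\alpha)/(2t)$. Letting $\alpha\to1$, so that $t_*\asymp1-\alpha$, gives
$$\int_0^1E(\alpha)\,d\alpha=h(0). \tag{12}$$

*The area identity.* Let $E_n(\alpha)$ be the expected entropy of $p_{ij}$, given that $(i,j)$ is missing. By exchangeability it does not depend on the position. It is nonincreasing in $\alpha$, and is bounded above uniformly in $n$ and $\alpha$.

Differentiating $\operatorname{Ent}(X_{\rm obs}|B)=\sum_O\alpha^{|O|}(1-\alpha)^{N-|O|}\operatorname{Ent}(X_O)$ in $\alpha$ shows that
$$N^{-1}\operatorname{Ent}(X_{\rm obs}|B)=\int_0^\alpha E_n(\alpha')\,d\alpha'. \tag{13}$$
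In particular, $\int_0^1E_n=h_n(0)$, which tends to $\int_0^1E$ by (12).

By (10), the expected posterior variance of a missing entry is at most $v_k^\eta+o(1)$. Letting $\eta\to0$ and $k\to\infty$, its limit superior is at most $v_*$. The Gaussian maximizes entropy at a given variance, so $\limsup_nE_n(\alpha)\le E(\alpha)$ for every $\alpha$.

Dominated convergence gives $\int(E_n-E)_+\to0$. Since the integrals agree in the limit, $\int|E_n-E|\to0$. Each $E_n$ is monotone and $E$ is continuous, so
$$E_n(\alpha)\to E(\alpha)\quad\text{for every }\alpha\in(0,1).$$
The $L^1$ convergence and (13) prove (c).

*The marginals.* Let $\mu_{ij}$ and $\sigma_{ij}^2$ be the posterior mean and variance, and put
$$K_{ij}=\mathrm{KL}[p_{ij},N(\mu_{ij},v_*)]=\tfrac12\log(2\pi v_*)+\frac{\sigma_{ij}^2}{2v_*}-\operatorname{Ent}(p_{ij}).$$
By the preceding paragraphs, the expectation of this nonnegative quantity, given that $(i,j)$ is missing, tends to zero. Also $2K_{ij}\ge x-1-\log x$ with $x=\sigma_{ij}^2/v_*$. Since $|\mathcal M|/N\to1-\alpha$, this proves (a).

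For (b), write
$$\mathrm{KL}[p_{ij},q_{ij}^k]=K_{ij}+\tfrac12\log\frac{\widehat v_k}{v_*}+\frac{\mathbb E\{(X_{ij}-F_{ij}^k)^2|\mathcal D\}}{2\widehat v_k}-\frac{\sigma_{ij}^2}{2v_*}.$$
The convergence in (10) is in $L^1$, so it persists after conditioning on $\mathcal D$. By Lemma 4, it transfers in probability from $F^k_\circ$ to $F^k$. Thus $\widehat v_k$ and the average squared error both tend to $v_k^\eta$, and the averages of the last two fractions each tend to $\frac12$. This proves (b). ∎

*An unknown mean.* In Section 4.1 the data are $X+\mathbf 1\mu^T$. Subtracting the observed column means gives a matrix whose mean squared distance from $X$ tends to zero. The reference iterates are Lipschitz in their input, so (10) and Lemma 4 are unchanged.

The area argument needs only a lower bound on the total entropy. We have
$$\operatorname{Ent}(X+\mathbf 1\mu^T)\ge\operatorname{Ent}(X|\mu)\ge\operatorname{Ent}(X)-O(p),$$
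because $X$ and $\mu$ are independent given $\Sigma$, and the mutual information between $\mu$ and $\Sigma$ is $O(p)$. The rest of the proof is the same.

## D Proof of Theorem 3

Given $\Sigma$, the rows of $Y_t$ are independent $N(0,\Sigma+tI)$. Theorem 4 of Ledoit and Péché (2011), written in terms of singular values, states that for $\gamma<1$ and bounded even Lipschitz $\chi$,
$$\tau\big((\Sigma+tI)\chi\{Y_t\}\big)\to\int c_t\chi\,d\rho_t. \tag{14}$$
We apply it with the spectrum of $\Sigma$ clipped to $[a,b]$, and remove the clipping using (F1) and (A2). The convergence then holds in $L^1$, and $a+t\le c_t\le b+t$ almost everywhere under $\rho_t$. By (F1), the right side of (14) is continuous in $t$. By (F3),
$$\int c_t^{-1}d\rho_t=J(t). \tag{15}$$

Write $\overline\Sigma=\mathbb E(\Sigma|\mathcal D)$, $c=c_{t_*}$ and $\rho=\rho_{t_*}$. Below, $\chi$ is even and Lipschitz, with values in $[a+t_*,b+t_*]$.

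Let $x$ be a new row, with its own observed set $O$, and put $R_n=p^{-1}\operatorname{Ent}(x_O|\mathcal D,O)$. We bound $R_n$ from both sides.

*Upper bound.* For positive definite $K$ and $\lambda>0$, expansion in principal minors gives
$$\mathbb E_O\big[\lambda^{|O|}\det K_{OO}\big]=\det\{(1-\alpha)I+\alpha\lambda K\}.$$
Given $\mathcal D$, the row $x$ has covariance $\overline\Sigma$. Apply the Gaussian entropy bound, and then Jensen's inequality with $\lambda=\kappa/t_*$. This yields
$$R_n\le\tfrac12\mathbb E\,\tau\log\{2\pi e(\overline\Sigma+t_*I)\}-C(t_*). \tag{16}$$

*Lower bound.* Consider the model with $n^+=\lfloor(1+\epsilon)n\rfloor$ rows. Denote its limits by $h^+$ and $J^+$, and its solution of (2) by $t^+$.

The rows are exchangeable, so the entropy added by successive rows is nonincreasing. Thus $(n^+-n)pR_n$ is at least the difference between the entropies of the observed data in the two models.

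Evaluate both entropies by (11) and Theorem 2(c) at the point $t^+$. This gives an equality for the larger model and an upper bound for the smaller one. The difference is therefore at least the corresponding difference for the noisy matrices $Y_{t^+}$, minus $(n^+-n)pC(t^+)+o(N)$. Using monotonicity of the row increments again,
$$R_n\ge p^{-1}\operatorname{Ent}(y|Y')-C(t^+)-o(1), \tag{17}$$
where $y$ is the last row of the larger noisy matrix and $Y'$ consists of its other rows.

Let $K=\chi\{Y_{t^+}\}$, computed from the first $n$ rows. The logarithmic Sobolev inequality for $N(0,K)$ gives
$$\mathbb E\,\mathrm{KL}[p(\cdot|Y'),N(0,K)]\le\tfrac12(b+t_*)\,\mathbb E\big|\nabla\log p(y|Y')+K^{-1}y\big|^2 .$$
Expand the square. By exchangeability, the squared score has expectation $pJ^+(t^+)+o(p)$. Integration by parts shows that the cross term is $-2\,\mathbb E\operatorname{tr}K^{-1}$. The last term is given by (14).

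Entropy equals cross-entropy minus Kullback–Leibler divergence, so (17) becomes
$$\liminf_nR_n\ge\frac12\int\Big(\log(2\pi\chi)+\frac{c_{t^+}}\chi\Big)d\rho_{t^+}-\frac{b+t_*}2\Big[J^+(t^+)-\int\Big(\frac2\chi-\frac{c_{t^+}}{\chi^2}\Big)d\rho_{t^+}\Big]-C(t^+).$$

Now let $\epsilon\to0$. For fixed $t>0$, each added row changes the entropy of $Y_t$ by $O(p)$, so $h^+\to h$ pointwise. These functions are concave and continuously differentiable. Hence $J^+\to J$ locally uniformly, and so $t^+\to t_*$.

Next let $\chi\to c$ in $L^2(\rho)$. The square bracket tends to zero by (15). Comparing with (16), we conclude that
$$\liminf_n\mathbb E\,\tau\log(\overline\Sigma+t_*I)\ge\int\log c\,d\rho. \tag{18}$$

*Identification of the posterior mean.* Put $\overline K=\overline\Sigma+t_*I$ and $K=\chi\{Y^k_\circ\}$, and consider the Stein loss
$$\mathcal L=\tau(K^{-1}\overline K)-\tau\log\overline K+\tau\log K-1\ge0 .$$
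Since $K$ is a function of $\mathcal D$, we have $\mathbb E\tau(K^{-1}\overline K)=\mathbb E\tau(K^{-1}(\Sigma+t_*I))$. By Lemma 3, (14) and (18), the iterated limit superior of $\mathbb E\mathcal L$ is at most
$$\int\Big(\frac c\chi-\log\frac c\chi-1\Big)d\rho .$$
This is arbitrarily small when $\chi$ is close to $c$.

Apply the inequality $x-1-\log x\ge(x-1)^2/\{2\max(1,x)\}$ to the eigenvalues of $K^{-1/2}\overline KK^{-1/2}$. The norms of $K$ and $K^{-1}$ are bounded, and $\|\overline K\|_{\rm op}$ is tight. So $\tau\{(K-\overline K)^2\}$ is arbitrarily small in probability.

By Lemmas 1 and 4 and bounded convergence, $\tau\{(\widehat\Sigma_k+t_*I-K)^2\}$ has iterated limit $\int(c-\chi)^2d\rho$. The triangle inequality now proves the first claim.

The same approximation shows that $\tau(\overline\Sigma^2)\to\int(c-t_*)^2d\rho$ in probability. By (A2), $\tau(\Sigma^2)\to\int x^2dH$ in $L^1$. The second claim follows from
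$$p^{-1}\sum_{j,l}\mathbb V(\Sigma_{jl}|\mathcal D)=\mathbb E\{\tau(\Sigma^2)|\mathcal D\}-\tau(\overline\Sigma^2).\qquad∎$$

## E Proof of Result 1

Since $m>0$, we have $Q_\lambda\ne Q_0$ for $\lambda>0$. As $\gamma<1$, (6) and (7) give $tJ(t)<1$. So every $v_k$ is positive and Lemma 4 applies.

By (3), $v_{k+1}=\kappa v_k\{1/(tJ(t))-1\}$ with $t=\kappa v_k$. It therefore suffices to show that $tJ(t)\ge1-\Delta$ for all $t$. By Theorem 1(b), we need only consider the limit $t\to0$.

The function $J$ depends on $X$ only through $\rho_0$, so we may take the singular values of $X$ to be quantiles of $\rho_0$. Suppose first that the nonzero ones are bounded away from zero.

In the singular bases of $X$, let $Z_{22}$ be the block of $Z$ on the two null spaces. Block elimination shows that, as $\lambda\to\infty$, the smallest $(1-r)p+o(p)$ singular values of $(\lambda X+Z)/\sqrt n$ equal those of $Z_{22}/\sqrt n$ up to $O(1/\lambda)$. The others tend to infinity.

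The same limiting law is obtained in general. Indeed, setting the singular values in $(0,\epsilon)$ to zero is a perturbation whose rank, divided by $p$, vanishes with $\epsilon$. Such a perturbation changes the spectral distribution function by a vanishing amount, uniformly in $\lambda$.

Hence the limiting symmetrized law of $\lambda X+Z$ converges vaguely to the measure with density
$$(1-r)\,\theta^{-1/2}\rho^{\rm MP}(s/\sqrt\theta),\qquad\theta=1-\gamma r .$$
Here $\rho^{\rm MP}$ is the symmetrized law for a standard Gaussian matrix with aspect ratio $\gamma(1-r)/\theta$. At that aspect ratio, the functional in (1) equals $1$ on $\rho^{\rm MP}$, by Theorem 1(a). Rescaling shows that $I$ equals $(1-r)\theta=1-\Delta$ on the displayed measure.

Both terms of $I$ are lower semicontinuous under vague convergence. So $\liminf_{t\to0}tJ(t)\ge1-\Delta$. ∎
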